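# Hard Capacities, Few Spare Machines: An O(log c)-Approximation for Traffic Aware Placement of Unit-Size VMs on m + O(log m) Identical Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Packing communicating virtual machines (VMs) tightly saves physical machines (PMs) but creates traffic between them. We study this tradeoff for unit-size VMs, identical PMs with $c$ slots, and an arbitrary weighted traffic graph. On exactly $m$ PMs, the total inter-PM traffic admits no finite approximation ratio unless P = NP, and the usual remedy is to overload the PMs. We give a randomized polynomial-time algorithm that overloads no PM, uses $m+O(\log m)$ PMs, and creates at most $O(\log c)$ times the optimal traffic on $m$ PMs. If the traffic graph is a forest, the ratio is 5. Each of the two logarithmic bounds matches the best published bound for a special case: bin packing for the number of PMs, and partitioning into unboundedly many small parts for the traffic. At a larger ratio, traffic costs only about two PMs beyond rounding the configuration LP of bin packing. Precisely, any efficient rounding of that LP with nondecreasing additive error $g$ yields a placement on $m+2+g(m+1)$ PMs with ratio $O(\log c\,\sqrt{\log m}\,(\log\log m)^{3/2})$.**

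***Index Terms*—Balanced graph partitioning, bin packing, data center, discrepancy, virtual machine placement.**

## I. Introduction

Li, Wu, Tang, and Lu [1] described VM placement as a contest between two costs. The *PM-cost* is proportional to the number of running PMs. The *N-cost* arises when communicating VMs are separated. Their tenants are independent groups with one of three symmetric communication patterns. For tenants of unequal sizes, their greedy algorithm has ratios $2$, $4$, and $c^2/4$ under the three patterns, and their search for the best number of PMs rests on a conjecture. Behind these results lies a general question: *how many PMs must a provider add before it can efficiently make the traffic nearly minimal?*

For arbitrary traffic, placing VMs on $m$ full PMs is the balanced graph partitioning problem. It has no finite approximation ratio unless P = NP [2]. The standard algorithms therefore enlarge every part, by a factor $2$ [3], [4] or $1+\varepsilon$ [2], [5]. A provider cannot add slots to a PM, but it can switch on more PMs. With twice as many PMs, ratio $O(\log c)$ follows from the work of Lee [6] and first-fit packing. This, however, doubles the PM-cost.

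We show that $O(\log m)$ additional PMs give the same ratio. The plan is to reduce the graph to independent tree-shaped tenants, choose a way to split each tenant, and pack the pieces. The choice is made by a linear program, and the difficulty is to round it. A direct rounding loses $O(\log m)$ PMs in each of $O(\log m)$ ranges of piece sizes. We reduce both factors by cutting a constant factor more traffic than the program pays for. This helps because a tenant that has been cut in several ways can later be reassembled in any of them.

Throughout, VMs have unit size, PMs are identical, and $\mathrm{OPT}(m)$ is the least total inter-PM traffic on $m$ PMs. The algorithms run in expected polynomial time, and their guarantees always hold. We make four contributions.

(1) For every weighted traffic graph, we find a placement on $m+O(\log m)$ PMs with traffic $O(\log c)\cdot\mathrm{OPT}(m)$ and no capacity violation. For forests, the traffic is at most $5\,\mathrm{OPT}(m)$. Improving either logarithm would improve the best published bound for a well-studied special case.

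(2) We show that bin packing is essentially the only source of spare PMs. If its configuration LP can be rounded efficiently with nondecreasing additive error $g$, then $m+2+g(m+1)$ PMs suffice for ratio $O(\sigma(m)\log c)$, where
$$\sigma(m)=\sqrt{\log m}\,(\log\log m)^{3/2}.$$

(3) We develop two tools. An *exchange* between two splittings of a tree reduces the number of relevant size ranges from $O(\log m)$ to $O(\log\log m)$. A *sparse rounding* reduces the loss per range from $O(\log m)$ to $O(\sqrt{\log m\log\log m})$.

(4) We derive guarantees for the sum of PM-cost and N-cost, both for arbitrary traffic and for the three models of [1]. They need no conjecture.

Section II defines the problem. Section III proves the rounding lemmas. Section IV treats forests, and Section V treats general graphs and the combined cost. Sections VI and VII discuss earlier work and conclude. The results are theoretical, and we report no simulations.

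## II. Problem Statement

### A. Problem Description

The input is a graph $G$ on a set $V$ of $n$ explicitly listed VMs, with nonnegative rational edge weights $w$. A *placement* is a partition of $V$ into sets of size at most $c$, one for each PM. Its N-cost is the total weight of the edges between different sets. We write $\delta(S)$ for the weight of the edges leaving $S$.

*Definition 1:* Let $n\le mc$. Then $\mathrm{OPT}(m)$ is the least N-cost of a placement on at most $m$ PMs. An algorithm has *ratio* $\gamma$ with $a(m)$ *spare PMs* if it returns a placement on at most $m+a(m)$ PMs with N-cost at most $\gamma\cdot\mathrm{OPT}(m)$.

We may assume $c<n$ and $2\le m\le n$. Inside asymptotic bounds, every logarithm is taken to be at least 1.

### B. Hardness

*Theorem 1:* Suppose a polynomial-time algorithm has finite ratio $\gamma$ with $a(m)$ spare PMs.

(a) Even if it only accepts forests, it solves bin packing with sizes written in unary using at most $m^*+a(m^*)$ bins, where $m^*\ge2$ is the optimum.

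(b) If it accepts all graphs, it gives a $\gamma$-approximation for cutting a graph into components of size at most $c$. It also gives a $2\gamma$-approximation for uniform sparsest cut.

*Proof:* (a) As in [2], represent an item of size $s$ by a path on $s$ vertices. Then $\mathrm{OPT}(m^*)=0$, so the algorithm cuts no path when $m=m^*$. Try every $m$.

(b) For the first claim, take $m=n$. For the second, let $S$ be a sparsest cut with $s=|S|\le n/2$. Try every $s$, with $m=2$ and $c=n-s$. For the right $s$, the returned parts $X$ satisfy $\sum\delta(X)\le2\gamma\,\delta(S)$ and $\sum|X|(n-|X|)\ge ns$. So one of them has sparsity at most $2\gamma\,\delta(S)/(s(n-s))$. ■

The best published bounds that we know are additive $O(\log m)$ for the problem in (a) [7], and ratio $O(\log c)$ for the first problem in (b) [6]. A recent preprint [8] proves that uniform sparsest cut is NP-hard to approximate within any constant. Given that result, a constant ratio on general graphs is NP-hard to achieve with any number of spare PMs.

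### C. Price Functions

A *configuration* is a multiset $C$ of positive integers with sum at most $c$. Let $C(s)$ be the multiplicity of $s$ in $C$. The *configuration LP* [9] of a bin packing instance minimizes $\sum_C y_C$ over $y\ge0$, subject to $\sum_C C(s)y_C$ being at least the number of items of size $s$, for each $s$.

Fix a nonnegative nondecreasing function $g$ with the following property: some expected polynomial-time algorithm packs every instance of LP value $z$ into at most $z+g(z)$ bins. Hoberg and Rothvoss [7] proved that one can take $g(z)=O(\log z)$.

Call a set *small* if it has at most $c/m$ elements. A *price function* is a map $p:\{0,\dots,c\}\to[0,1]$ that vanishes on sizes up to $c/m$ and is superadditive:
$$p(a)+p(b)\le p(a+b)\qquad(a+b\le c).$$
Such a map is nondecreasing. For a family $\mathcal X$ of sets of size at most $c$, let $p(\mathcal X)=\sum_{X\in\mathcal X}p(|X|)$. Refining a partition never increases its price.

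Let $\langle X\rangle\in\mathbb R^c$ be the unit vector in coordinate $|X|$, or the zero vector if $X$ is small or empty. Thus $p(|X|)=p\cdot\langle X\rangle$. For a vector $\nu$, let $\|\nu\|_I$ be the largest absolute value of a sum of consecutive coordinates.

For an integer $\lambda\ge0$, define $\omega_\lambda(s)=2^{-\ell}$, where $\ell$ is the largest integer in $\{0,\dots,\lambda\}$ with $s\le c2^{-\ell}$. We write $\omega_\lambda\nu$ for the coordinatewise product. With $\mu=\lceil\log_2m\rceil$,
$$\omega_\lambda(s)\le \frac{2s}{c}+2^{-\lambda}\ \text{ for all } s,\qquad \omega_\mu(s)\le\frac{2s}{c}\ \text{ for } s>\frac cm. \tag{1}$$

*Lemma 2:* (a) Every price function satisfies $|p\cdot\nu|\le(\lambda+1)\|\omega_\lambda\nu\|_I$.

(b) Let $\mathcal X$ partition $V$ into sets of size at most $c$, and suppose $p(\mathcal X)\le m+\Delta$ for every price function. Then the sets can be packed, in expected polynomial time, on at most $\max\{m+2,\ m+\Delta+g(m+\Delta)\}$ PMs.

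*Proof:* (a) The sizes with a given $\ell$ form an interval. On this interval $p$ is nondecreasing, and $p\le2^{-\ell}$ by superadditivity. Hence $p/\omega_\lambda$ is there a combination of indicators of subintervals, with nonnegative coefficients of sum at most 1. Add over the $\lambda+1$ values of $\ell$.

(b) Take an optimal dual solution of the configuration LP for the sets that are not small. Let $p(s)$ be the largest dual value of a multiset of their sizes with sum at most $s$. This is a price function, and it dominates the dual solution. So the LP value is at most $m+\Delta$, and these sets can be packed on $m+\Delta+g(m+\Delta)$ PMs.

Add the small sets by first fit. If this opens a new PM and ends with $m'$ PMs, then all but one have load above $c-c/m$. Thus $(m'-1)(1-1/m)<m$, which gives $m'\le m+2$. ■

## III. Rounding Fractional Choices

Consider $N$ *agents*, each with an explicit list of *options*. An option $o$ has a rational cost $\kappa(o)\ge0$ and a rational vector $a(o)\in\mathbb R^D$ with $\|a(o)\|_1\le1$. A *fractional choice* $x$ gives each agent a probability distribution on its options. Put $\kappa(x)=\sum_o x_o\kappa(o)$ and $a(x)=\sum_o x_oa(o)$.

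### A. One Option per Agent

The first lemma is a multiple-choice form of the grouping argument of [10], [11].

*Lemma 3:* Given $x$, one can compute in polynomial time a choice $x'$ of one option per agent with $\kappa(x')\le\kappa(x)$ and $\|a(x')-a(x)\|_I=O(\log N)$.

*Proof:* Replace each vector by the concatenation of its positive and negative parts, and let $D$ denote the new dimension. All vectors are now nonnegative, and it suffices to bound the error in prefix sums.

Suppose $k\ge4$ agents still use more than one option. Let $M(s)\le k$ be their total contribution to the $s$th prefix sum, with $M(0)=0$. For each positive multiple of 8 that $M$ reaches, mark the first position where it does so and the preceding position. Also mark $D$. There are at most $k/4+1\le k/2$ marks.

Minimize the cost over the fractional choices of these $k$ agents that preserve $M$ at all marks. An optimal vertex has at most $k+k/2$ positive variables. So at most $k/2$ agents remain fractional.

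An unmarked position lies between two consecutive marks (counting 0 as a mark) whose $M$-values differ by less than 8. By monotonicity, its old and new prefix sums both lie between these two values. So a round changes every prefix sum by less than 8.

After $O(\log N)$ rounds, at most three fractional agents remain. Each takes its cheapest option, which changes a prefix sum by at most 3. The coefficients of the linear programs come from the input, so each round adds only polynomially many bits. ■

### B. Several Options per Agent

The logarithm in Lemma 3 is necessary, by the lower bound for three permutations [12]. We can do better if an agent may keep several options, even when it pays the *full* cost of each. The main step is a partial coloring that leaves little weight uncolored.

*Lemma 4:* Let $u_1,\dots,u_N\in\mathbb Q^D$ satisfy $\|u_i\|_1\le1$. Let $w_1,\dots,w_N\ge0$ be weights, and let $K\ge1$ be an integer. One can sample in polynomial time a vector $z\in[-1,1]^N$, with entries that are multiples of $1/N$, such that:

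(a) each $z_i$ has the same distribution as $-z_i$;

(b) $\|\sum_i z_iu_i\|_I=O(K\sqrt{\log N\log\log N})$ for every outcome;

(c) $\mathbb E\sum_{i:|z_i|<1}w_i\le(8/K)\sum_iw_i$.

*Proof:* Sort so that $w_1\ge w_2\ge\cdots$. Let $B=\lfloor\log_2N\rfloor+1$. For $b=1,\dots,B$, *block* $b$ consists of the indices $i\le N$ with $2^{b-1}\le i<2^b$. We choose $z$ block by block. Define
$$U_i(s)=\sum_{s'\le s}u_i(s'),\qquad S_b(s)=\sum_{i<2^b}z_iU_i(s),\qquad M_b(s)=\sum_{i<2^b}\sum_{s'\le s}|u_i(s')|.$$

At stage $b$, a *coarse mark* is the first position where $M_b$ reaches some positive multiple of $K$. A *fine mark* is defined in the same way with $K/B$. There are at most $2^b/K$ coarse marks, and they do not depend on $z$.

The coarse marks split $\{0,\dots,D\}$ into *cells*, each starting at 0 or at a coarse mark. Within a cell, $M_b$ grows by less than $K$. So a cell has at most $B$ fine marks after its first position.

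Let $\Lambda=\lceil K\sqrt{2B\ln(2B)}\rceil$. A cell with first position $s_0$ is *hot* if $|S_{b-1}(s_0)|>\Lambda$. The cell starting at 0 is never hot. Impose the equation
$$\sum_{i\in\text{block }b}z_iU_i(s)=0$$
at every coarse mark, and at every fine mark in a hot cell. Take a vertex of the resulting polytope in $[-1,1]^{\text{block }b}$, and multiply it by a uniformly random sign. This gives (a).

Let $s'\le s$ be the last position with an equation, or 0 if there is none. Then $|S_b(s)-S_{b-1}(s)|\le M_b(s)-M_b(s')$. This is less than $K$ in every cell, and less than $K/B$ in a hot cell.

To prove (b), fix $s$. Let $b$ be the last stage at which the cell of $s$ is not hot. Such a stage exists because $S_0=0$. Since $M_b$ includes all earlier blocks, $S_{b-1}$ varies by less than $K$ on this cell. Hence $|S_{b-1}(s)|\le\Lambda+K$. Stage $b$ adds at most $K$, and each later stage adds at most $K/B$. Thus $|S_B(s)|\le\Lambda+3K$.

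To prove (c), note that for fixed $s_0$ the sequence $S_0(s_0),S_1(s_0),\dots$ is a martingale with increments at most $K$. By Azuma's inequality, a given cell is hot with probability at most $2\exp(-\Lambda^2/(2BK^2))\le1/B$. So stage $b$ has at most $2^{b+1}/K$ equations in expectation. At a vertex, the number of coordinates other than $\pm1$ is at most the number of equations. Therefore
$$\mathbb E\sum_{|z_i|<1}w_i\le\frac4K\sum_{b=1}^B2^{b-1}w_{2^{b-1}}\le\frac8K\sum_iw_i,$$
where the last step uses the sorted order.

Finally, round each $z_i$ toward zero to a multiple of $1/N$. This preserves (a) and (c), and changes each interval sum by at most 1. ■

*Lemma 5 (sparse rounding):* Given $x$ and an integer $t\ge1$, let $H=\log_2(4tN)$. In expected time polynomial in the input and $t$, one can compute a fractional choice $x'$ with
$$\sum_{o:\,x'_o>0}\kappa(o)\le2t\,\kappa(x),\qquad \|a(x')-a(x)\|_I=O\!\left(\frac{\sqrt{H\log H}}{t}\right).$$
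Each agent uses at most $2tH$ options.

*Proof:* It suffices to treat $t=1$. For larger $t$, apply that case to $t$ copies of every agent and average the results.

Let $J=\lceil\log_2H\rceil$. Apply Lemma 3 to $2^J$ copies of every agent. Each agent now holds $2^J$ *tokens*, namely the options chosen by its copies. In general, a token is a distribution on the options of its agent. Its *charge* is the sum of the costs of the options in its support. The *current choice* of an agent is the average of its tokens.

Initially the current choice has error $O(2^{-J}\log(2^JN))=O(1)$, and the total charge is at most $2^J\kappa(x)$.

For $j=J,\dots,1$, we halve the number of tokens. Pair up the $2^j$ tokens of each agent. Give a pair $(\alpha,\beta)$ the vector $(a(\alpha)-a(\beta))/2$, and let its weight be the sum of the two charges. Apply Lemma 4 to all pairs with $K=32j^2$. Replace each pair by the token
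$$\frac{1+z}2\,\alpha+\frac{1-z}2\,\beta,$$
where $z$ is the coordinate of that pair.

There are at most $NH$ pairs. So by Lemma 4(b), the vector of the current choice moves by $O(2^{-j}j^2\sqrt{H\log H})$ in the norm $\|\cdot\|_I$. These moves sum to $O(\sqrt{H\log H})$.

If $z=\pm1$, the new token is one of the two old tokens, and the two outcomes are equally likely. Otherwise its charge is at most the weight of the pair. By Lemma 4(c), the expected total charge after the step is at most $\frac12(1+\frac1{4j^2})$ times the total before it. The expected final charge is therefore at most $e^{\pi^2/24}\kappa(x)\le1.51\,\kappa(x)$.

Repeat the procedure until the final charge is at most $2\kappa(x)$. This takes $O(1)$ trials in expectation. Each agent ends with one token, supported on at most $2^J\le2H$ options. All token coefficients have $O(J\log(NH))$ bits. ■

## IV. Forest Case

In this section, $T$ is a weighted forest on $V$ whose components have at most $2c$ vertices. We never cut its small components. The other components $A_1,\dots,A_N$ are called *tenants*. Since $n\le mc$, we have $N\le m^2$.

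### A. Fractional Placement

A *pattern* of a tenant is a partition of it into connected *pieces* of size at most $c$. For a pattern $P$, let $w(P)$ be the weight of the edges it cuts, and let $P(s)$ be its number of pieces of size $s$. Consider the program
$$\begin{aligned}\min\ &\sum_{i,P}w(P)\,x_{iP}\\ \text{s.t. }&\sum_Px_{iP}=1&&(1\le i\le N),\\ &\sum_{i,P}P(s)\,x_{iP}\le\sum_CC(s)\,y_C&&(1\le s\le c),\\ &\sum_Cy_C\le m,\qquad x,y\ge0.\end{aligned}\tag{2}$$

Let $\mathrm{LP}(T)$ be its value. A placement on $m$ PMs gives a feasible solution: split each tenant into the connected components of its intersections with the PMs. So $\mathrm{LP}(T)$ is at most the N-cost, in $T$, of every such placement.

Separation for the dual consists of two problems. One is a knapsack problem with capacity $c$. The other asks for a pattern minimizing $w(P)$ plus given charges on its piece sizes. The latter is a dynamic program on the tree, whose state is a vertex and the size of its unfinished piece. Both take polynomial time. Hence the ellipsoid method [13] finds an optimal solution with polynomial support.

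Fix this solution, and regard $x_i$ as a distribution on the patterns of $A_i$. Every configuration has price at most 1. So every price function satisfies
$$\sum_i\mathbb E_{P\sim x_i}\,p(P)\le m.\tag{3}$$

### B. Exchanging Pieces Between Patterns

One pattern may contain very many tiny pieces, so choosing it can disturb any size range by a whole PM. To prevent this, we let different parts of a tenant choose their tiny pieces separately.

Fix an integer $q\ge1$ and root a tenant $A$. While some remaining subtree has more than $|A|/q$ vertices, take a deepest root of such a subtree, call it an *anchor*, and remove the subtree. This yields fewer than $q$ anchors. Every component of $A$ minus the anchors has at most $|A|/q$ vertices.

Group these components greedily into at most $q$ *regions* $R_1,R_2,\dots$, each of size at most $2|A|/q\le4c/q$. No edge joins two different regions.

A piece is *outer* if it contains an anchor, and *inner* otherwise. A pattern has at most $q$ outer pieces, and each inner piece lies in a single region. Let $I_j(P)$ be the union of the inner pieces of $P$ in $R_j$. Define
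$$\begin{aligned}\mathrm{out}(P)&=\sum_{Y\text{ outer in }P}\langle Y\rangle,\\ \mathrm{in}_j(P)&=\sum_{X\text{ inner in }P,\ X\subseteq R_j}\langle X\rangle,\\ \mathrm{cr}_j(P,Q)&=\sum_{Y\text{ outer in }P}\langle Y\cap I_j(Q)\rangle,\\ \psi_j(P,Q)&=\mathrm{in}_j(Q)+\mathrm{cr}_j(Q,P)-\mathrm{cr}_j(P,Q).\end{aligned}$$
The *$j$-edges* of $Q$ are the edges that $Q$ cuts and that have an endpoint in $R_j$. Let $w_j(Q)$ be their weight. Then $\sum_jw_j(Q)\le w(Q)$.

*Lemma 6 (exchange):* Let $P$ be a pattern of $A$, and let $Q_j$ be a pattern of $A$ for each region $R_j$. Delete the edges cut by $P$ and the $j$-edges of every $Q_j$, and possibly further edges. The resulting components $\mathcal X$ of $A$ satisfy
$$p(\mathcal X)\le p\cdot\Big(\mathrm{out}(P)+\sum_j\psi_j(P,Q_j)\Big)$$
for every price function $p$.

*Proof:* Consider three kinds of sets:

(i) the inner pieces of $Q_j$ in $R_j$, for each $j$;

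(ii) the sets $Y'\cap I_j(P)$, for each $j$ and each outer piece $Y'$ of $Q_j$;

(iii) the sets $Y^\circ=Y\setminus\bigcup_jI_j(Q_j)$, for each outer piece $Y$ of $P$.

They partition $A$. Indeed, an anchor lies in a set of kind (iii). A vertex of $R_j$ lies in kind (i) if it is in $I_j(Q_j)$, in kind (ii) if it is in $I_j(P)\setminus I_j(Q_j)$, and in kind (iii) otherwise.

The ends of a surviving edge share a piece of $P$. If one end lies in $R_j$, they also share a piece of $Q_j$, and the other end is an anchor or lies in $R_j$. In every case the two ends lie in the same set above. So $\mathcal X$ refines this partition, and it suffices to bound the price of the partition.

Kinds (i) and (ii) have total price $p\cdot\sum_j(\mathrm{in}_j(Q_j)+\mathrm{cr}_j(Q_j,P))$. For kind (iii), superadditivity gives
$$p(|Y^\circ|)\le p(|Y|)-\sum_jp(|Y\cap I_j(Q_j)|).$$
Summing over $Y$ proves the lemma. ■

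The lemma has a packing interpretation. The pieces of $Q_j$ make holes in the outer pieces of $P$, and the sets of kind (ii) are left over. When $P$ and $Q_j$ are independent samples from $x_i$, holes and leftovers have the same expected number of sets of each size. So the leftovers of some tenants can fill the holes of others.

Formally, for a pattern $P$ of $A_i$, put
$$\varphi(P)=\mathrm{out}(P)+\sum_j\mathbb E_{Q\sim x_i}\big[\mathrm{cr}_j(Q,P)-\mathrm{cr}_j(P,Q)\big].$$
Exchanging $P$ and $Q$ shows that
$$\mathbb E_{P\sim x_i}\,\varphi(P)=\mathbb E_{P\sim x_i}\,\mathrm{out}(P).\tag{4}$$

### C. The Algorithm

Algorithm 1 first selects a few patterns $P$ for each tenant. For each selected $P$, it then selects one pattern for each region. Let $W_i=\mathbb E_{P\sim x_i}w(P)$, so that $\sum_iW_i=\mathrm{LP}(T)$.

---

**Algorithm 1** Exchange-based Cutting $EBC(T,m,c,t)$

**Input:** a forest $T$ with components of size at most $2c$; an integer $t\ge1$.

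1. Solve (2) to obtain $x$.
2. Set $h=\lceil\log_2(4tm)\rceil$, $q=th^2$, and $\lambda=\lceil2\log_2q\rceil$. Choose anchors and regions in every tenant.
3. Apply Lemma 5 to $x$, with the tenants as agents. Pattern $P$ of $A_i$ has vector $\omega_\lambda\varphi(P)/15$ and cost $w(P)+W_i$. Call the result $x'$.
4. Create an agent for each triple $(i,P,j)$ such that $x'_{iP}>0$ and $R_j$ is a region of $A_i$. Its fractional choice is $x_i$. Its option $Q$ has vector $(q/16)\,x'_{iP}\,\omega_\mu\psi_j(P,Q)$ and cost $w_j(Q)$. Apply Lemma 3, and call the selected option $Q_{iPj}$.
5. Return the set $F$ of all edges that are cut by some $P$ with $x'_{iP}>0$, or are $j$-edges of some $Q_{iPj}$.

---

*Theorem 7:* Algorithm 1 runs in expected time polynomial in the input and $t$. It returns $F$ with $w(F)\le4t\,\mathrm{LP}(T)$. The components $\mathcal X$ of $T-F$ have size at most $c$, and every price function satisfies $p(\mathcal X)\le m+\Delta_t$, where
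$$\Delta_t=O\!\left(\frac{\log(th)\sqrt{h\log h}}{t}\right).$$

*Proof:* We first check that the vectors in Steps 3 and 4 have $\ell_1$-norm at most 1.

Each of $\mathrm{out}(P)$, $\sum_j\mathrm{cr}_j(P,Q)$, and $\sum_j\mathrm{cr}_j(Q,P)$ counts at most $q^2$ disjoint subsets of a tenant. By (1), its $\omega_\lambda$-weighted norm is at most $4+q^22^{-\lambda}\le5$. Hence $\|\omega_\lambda\varphi(P)\|_1\le15$.

The positive terms of $\psi_j(P,Q)$ count disjoint subsets of $R_j$, and so do the negative terms. By (1), $\|\omega_\mu\psi_j(P,Q)\|_1\le4|R_j|/c\le16/q$.

Next we bound the cost. By Lemma 3, the selected $j$-edges weigh at most $\sum_i\sum_{P:\,x'_{iP}>0}W_i$ in total. Lemma 5 then gives
$$w(F)\le\sum_i\sum_{P:\,x'_{iP}>0}\big(w(P)+W_i\big)\le2t\cdot2\,\mathrm{LP}(T).$$
Every tenant is cut along at least one pattern, so all components have size at most $c$.

Now fix a price function $p$. Small components of $T$ have price zero. Lemma 6 applies to every $P$ in the support of $x'_i$. Averaging over these patterns gives
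$$p(\mathcal X)\le\sum_{i,P}x'_{iP}\;p\cdot\Big(\mathrm{out}(P)+\sum_j\psi_j(P,Q_{iPj})\Big).\tag{5}$$

Step 4 has $O(m^2\cdot th\cdot q)$ agents, and the logarithm of this number is $O(h)$. Replace every $\psi_j(P,Q_{iPj})$ in (5) by $\mathbb E_{Q\sim x_i}\psi_j(P,Q)$. By Lemmas 3 and 2(a), the right side changes by $O((\mu+1)h/q)=O(1/t)$. Since $\sum_Px'_{iP}=1$, we obtain
$$p(\mathcal X)\le\sum_{i,P}x'_{iP}\;p\cdot\varphi(P)+\sum_i\mathbb E_{Q\sim x_i}\sum_jp\cdot\mathrm{in}_j(Q)+O(1/t).$$

Replace $x'$ by $x$ in the first sum. By Lemmas 5 and 2(a), this changes it by $O((\lambda+1)\sqrt{h\log h}/t)$, and $\lambda=O(\log(th))$. By (4), the first sum becomes the expected price of all outer pieces. The second sum is the expected price of all inner pieces. Together they are at most $m$, by (3).

Both replacements were controlled by the norm $\|\cdot\|_I$, which does not involve $p$. So the same $F$ works for all price functions. ■

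## V. General Case

### A. From Graphs to Forests

We first cut $G$ into bounded clusters. The following argument is Lee's [6], using the relaxation of [3] and the rounding of [14]. We include it to cover edge weights.

*Lemma 8:* In expected polynomial time, one can partition $V$ into connected clusters of size at most $2c$, cutting weight $O(\log c)\cdot\mathrm{OPT}(m)$.

*Proof:* Minimize $\sum_{uv}w(uv)d(u,v)$ over semimetrics $d$ with values in $[0,1]$ such that $\sum_u(1-d(u,v))\le c$ for every $v$. Every placement gives a feasible solution, so the value is at most $\mathrm{OPT}(m)$. Every ball of radius $1/2$ has at most $2c$ vertices.

Choose $r$ uniformly in $[0,1/2]$, and order $V$ at random. Assign each vertex to the first vertex within distance $r$ of it. The clusters have size at most $2c$.

For an edge $uv$, list the at most $4c$ vertices within distance $1/2$ of $\{u,v\}$, by increasing distance. If the edge is cut, the first vertex in the random order within distance $r$ of $\{u,v\}$ reaches exactly one end. For the $k$th listed vertex to play this role, $r$ must lie in an interval of length at most $d(u,v)$, and the vertex must precede the $k-1$ vertices listed before it. This has probability at most $2d(u,v)/k$.

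So the expected cut is $O(\log c)$ times the value of the program. Repeat until the cut is within twice this bound, and split the clusters into connected components. ■

We also use Räcke's theorem [15], in the form given in [16, Ch. 15]. For a connected weighted graph $G'$ on $k$ vertices, one can compute in polynomial time a distribution on polynomially many weighted trees $T'$, on the same vertex set, with two properties. For every vertex set $S$,
$$\delta_{G'}(S)\le\delta_{T'}(S)\ \text{ for each }T',\qquad \mathbb E\,\delta_{T'}(S)\le O(\log k)\,\delta_{G'}(S).\tag{6}$$
Summing over parts gives the same inequalities for the weight cut by any partition.

---

**Algorithm 2** Placement with Spare PMs $PSP(G,m,c,t)$

1. Cut $G$ into clusters by Lemma 8.
2. Compute the distribution (6) for each cluster. Represent it by a division of $[0,1)$ into intervals, one for each tree. A number $\theta\in[0,1)$ then selects a tree in every cluster. Let $T_\theta$ be the union of these trees.
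3. Among the polynomially many distinct forests $T_\theta$, let $T$ minimize $\mathrm{LP}(T_\theta)$.
4. Let $F=EBC(T,m,c,t)$, and pack the components of $T-F$ by Lemma 2(b).

If $G$ is a forest, replace Steps 1–3 by the following. Delete a minimum-weight edge set that leaves components of size at most $c$, found by dynamic programming, and let $T$ be the remaining forest.

---

*Theorem 9:* For unit-size VMs and identical PMs, Algorithm 2 runs in expected time polynomial in the input and $t$. It returns a placement on at most
$$\max\{m+2,\ m+\Delta_t+g(m+\Delta_t)\}$$
PMs. Its N-cost is $O(t\log c)\cdot\mathrm{OPT}(m)$, and at most $(1+4t)\,\mathrm{OPT}(m)$ if $G$ is a forest. In particular:

(a) **Ratio $O(\log c)$ is achievable on $m+O(\log m)$ PMs, and ratio 5 if $G$ is a forest.**

(b) Ratio $O(\sigma(m)\log c)$ is achievable on $m+2+g(m+1)$ PMs, and ratio $O(\sigma(m))$ if $G$ is a forest.

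*Proof:* The number of PMs follows from Theorem 7 and Lemma 2(b).

Fix an optimal placement on $m$ PMs. By (6), for uniform $\theta$, it cuts expected weight $O(\log c)\cdot\mathrm{OPT}(m)$ in $T_\theta$. Hence $\mathrm{LP}(T)=O(\log c)\cdot\mathrm{OPT}(m)$.

Again by (6), the components of $T-F$ cut weight at most $w(F)\le4t\,\mathrm{LP}(T)$ inside the clusters of $G$. Lemma 8 bounds the weight between clusters. Placing several components on one PM cannot increase the N-cost. This proves the general ratio.

If $G$ is a forest, the first deletion costs at most $\mathrm{OPT}(m)$, and $\mathrm{LP}(T)\le\mathrm{OPT}(m)$. This gives the ratio $1+4t$.

For (a), take $t=1$. Then $\Delta_1=O(\sigma(m))=O(\log m)$, and $g(z)=O(\log z)$ by [7].

For (b), take $t=\lceil L\sigma(m)\rceil$ for a constant $L\ge2$. Then $h=O(\log L\cdot\log m)$ and $\log(th)=O(\log L\cdot\log\log m)$. So $\Delta_t=O((\log L)^2/L)$, which is at most 1 for a large enough absolute constant $L$. ■

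At $t=1$, choosing the cut costs only $O(\sigma(m))=o(\log m)$ PMs. The logarithm in (a) comes entirely from the final call to bin packing.

### B. Combining PM-cost and N-cost

Let each running PM cost $\rho\ge0$. Suppose a placement minimizing the sum of the two costs uses $m^*$ PMs and has N-cost $N^*$.

*Corollary 10:* In the setting of Theorem 9, one can find in expected polynomial time a placement of total cost at most
$$O(\log c)\,N^*+\rho\,(m^*+O(\log m^*)).$$

*Proof:* Apply Theorem 9(a) for every feasible $m\le n$, and keep the cheapest result. ■

In the models of [1], tenant $i$ requests $r_i\le c$ VMs and is split into $K_i$ pieces. It pays $K_i$ under CCF and $K_i^2$ under DCF. Under E-DCF it pays the number of its separated pairs of VMs, or 1 if it is not split. Here Lemma 3 alone gives a guarantee with no loss in N-cost, at the price of more spare PMs.

*Theorem 11:* Under each of CCF, DCF, and E-DCF, one can find a placement on $m+O(\log^2m)$ PMs whose N-cost is at most the optimum on $m$ PMs. The expected time is polynomial in $\sum_ir_i$. Consequently, total cost $N^*+\rho\,(m^*+O(\log^2m^*))$ is achievable.

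*Proof:* Leave small tenants whole, which minimizes their cost. For the at most $m^2$ others, use program (2), with the integer partitions of $r_i$ as patterns and the given cost function as objective. Dual separation is a dynamic program over the number of pieces and their total size. For E-DCF, it uses the fact that a piece of size $s$ in a split tenant contributes $s(r_i-s)/2$.

Apply Lemma 3, giving pattern $P$ the vector $\frac12\omega_\mu\sum_{X\in P}\langle X\rangle$. The cost does not increase. By (3) and Lemma 2(a), the chosen pieces have price at most $m+O(\log^2m)$ under every price function. Pack them by Lemma 2(b). If two pieces of one tenant land on the same PM, none of the three costs increases. For the last claim, try every $m$. ■

## VI. Related Work

Traffic aware placement with a known traffic matrix was studied by Meng, Pappas, and Zhang [17]. We took from [1] the view of placement as splitting independent tenants and packing the pieces under a hard capacity. Section V-A shows that arbitrary traffic can be brought into this form. The CCF model is a form of bin packing with item fragmentation, for which asymptotic and dual approximation schemes [18] and a $6/5$-approximation of the number of fragments [19] are known.

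For balanced graph partitioning, Even et al. [3] and Krauthgamer, Naor, and Schwartz [4] allow parts of size $2c$. The latter obtain ratio $O(\sqrt{\log n\log m})$. Andreev and Räcke [2] allow size $(1+\varepsilon)c$. Feldmann and Foschini [5] obtain ratio $O(\log n)$ in that setting, by combining Räcke's trees with dynamic programming and bin packing. Their running time is exponential in $1/\varepsilon$, and Feldmann [20] gave hardness results for algorithms that are polynomial in $1/\varepsilon$. Lee [6] respects the capacity but does not bound the number of parts. His algorithm also applies Räcke's method inside clusters of size $O(c)$. We know of no published polynomial-time algorithm for general graphs that combines exact capacity, a polylogarithmic ratio, and $m+o(m)$ parts.

Additive guarantees for bin packing go back to Karmarkar and Karp [10]. The connection with discrepancy is developed in [7], [11], [12]. Hoberg and Rothvoss [7] control tiny items by gluing them into containers inside bins. Lemma 6 serves a similar purpose for the tenants that produce the items. Lemmas 4 and 5 build on the linear-algebraic method of Beck and Fiala [21], bit-by-bit rounding [22], and random walks that add constraints where the error has grown [23], [24].

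Recent preprints prove that bin packing cannot be approximated within an additive constant [25], or within $o(\log^*\mathrm{OPT})$ [26], unless P = NP. They are stated for sizes written in binary, so we do not claim these lower bounds for unit-size VMs.

## VII. Conclusion

For unit-size VMs on identical PMs, $O(\log m)$ spare PMs suffice to approximate the total traffic within $O(\log c)$, with no overloaded PM. Any improvement in rounding the configuration LP of bin packing lowers the number of spare PMs. At ratio $O(\log c)$, our reduction adds only $O(\sigma(m))$ PMs to the LP value. At ratio $O(\sigma(m)\log c)$, it adds at most one. We leave open whether it can add only $O(1)$ at ratio $O(\log c)$.
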